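\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\U}{\mathbb U}
\newcommand{\KL}{\mathrm{KL}}

\title{The exact threshold for group selection in high-dimensional double sparse linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with the exact constant, how strong a group of covariates must be in order to be selected in a high-dimensional linear regression with Gaussian design. At bounded signal-to-noise ratio, and for an arbitrary structure inside the groups, the critical squared norm is $\sigma^2\psi/(n-M)$. Here $\psi$ is the energy needed to detect one group in white noise, and $\sigma^2M$ is the minimax prediction risk of the whole model. Neither restricted isometry nor consistent estimability is assumed. For double sparse vectors we compute both factors. We also give an adaptive polynomial-time selector that attains the threshold for small and for large samples. A consequence is that groups can be found with far fewer observations than there are nonzero coefficients. If $s$ out of $m$ groups of size $d$ are active and equally strong, each with $s_0\gg\sqrt{d\log(m/s)}$ nonzero entries, then $(2+o(1))s\sqrt{d\log(m/s)}=o(ss_0)$ noiseless observations suffice, and the constant $2$ is minimax optimal.
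\end{abstract}

\section{Introduction}
The covariates of a large regression often come in groups, such as the variants of a gene or the spline terms of a predictor. The first question is then which groups matter. Consider the model
\[
y=X\beta+\sigma\xi ,
\]
where $X\in\R^{n\times p}$ and $\xi\in\R^n$ have independent $\cN(0,1)$ entries. The $p=md$ coordinates are divided into groups $G_1,\dots,G_m$ of size $d$. We describe the structure inside a group by a closed set $\cC\ne\{0\}$ in $\R^d$ with $t\cC\subseteq\cC$ for all real $t$.

\begin{definition}[Parameter space]
Let $\|\beta\|_{0,2}$ be the number of nonzero groups of $\beta$, and put
\[
\Theta=\{\beta:\ \beta_{G_j}\in\cC\text{ for all }j,\ \ \|\beta\|_{0,2}\le s,\ \ \|\beta\|_2^2\le V\}.
\]
Double sparsity is the case $\cC=\cC_{s_0}:=\{\theta:\|\theta\|_0\le s_0\}$.
\end{definition}

A selector should avoid the null groups and find the groups of norm at least $b$. Weaker groups may be present, and either decision about them is accepted.

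\begin{definition}[Selection risk]
With the infimum taken over all selectors $\hat G\subseteq[m]$, put
\[
\mathcal R(b)=\frac1s\inf_{\hat G}\sup_{\beta\in\Theta}
\E\Big[\#\{j\in\hat G:\beta_{G_j}=0\}+\#\{j\notin\hat G:\|\beta_{G_j}\|_2\ge b\}\Big].
\]
\end{definition}

When every active group has norm at least $b$, this loss is the Hamming loss, and a loss of order $o(s)$ is called almost full recovery \cite{BNST}. We look for the value of $b$ at which $\mathcal R(b)\to0$ becomes possible.

\subsection{Related Work}
The minimax squared error of double sparse regression has order $\sigma^2ss_0\Delta/n$, where
\[
\Delta=\log\frac{ed}{s_0}+\frac1{s_0}\log\frac{em}{s};
\]
see \cite{CZZ,LZY,ZLLY}. Our starting point is the work of Zhang, Li, Liu and Yin \cite{ZLLY}. Their Theorem 8 shows that double sparse iterative hard thresholding (DSIHT) recovers almost all active groups. It assumes a lower bound on every nonzero coefficient, the bound $b^2>64\sigma^2s_0\Delta/n$, and a restricted isometry condition that Gaussian designs meet when $n\gtrsim ss_0\Delta$. Liu et al.\ \cite{LLZY} study sufficient and necessary signal conditions for recovering the whole support. In both papers the groups are found by estimating their coefficients.

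In white noise models, where the groups do not interfere with each other, selection is known to be a detection problem \cite{IS,BS,BMNT}. The detection boundary for a sparse vector is due to Ingster \cite{Ing} and Donoho and Jin \cite{DJ}. Versions at small significance levels appear in \cite{CW,LGS}.

In regression, sharp results mostly concern single coefficients. They are available when consistent estimation is possible \cite{NT}, and for binary signals \cite{RXZ}. The idea that the unestimated part of the signal acts as extra noise is familiar from the Bayesian theory for independent coefficients \cite{RP}. Marginal screening of groups is analysed in \cite{BM}. Correlating a covariate with a residual that was computed without it is the distilled conditional randomization test \cite{LKJR}; see also \cite{WJ}. Finally, for many independently measured vectors with a common support, Ramesh, Murthy and Tyagi \cite{RMT} find the order of the sample size when each vector has fewer measurements than nonzero entries. This is the closest precedent for Section 4.

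To our knowledge, the threshold for group selection in regression has not been determined when the coefficients cannot be estimated consistently, and its constant under double sparsity has not been determined even when they can.

\subsection{Main Results and Contributions}
\begin{itemize}
\item For every $\cC$, the threshold is $b_*^2=\sigma^2\psi/(n-M)$ (Theorems \ref{th:up} and \ref{th:low}). Group selection thus separates exactly into a detection problem for one group and a prediction problem for the whole model.
\item Under double sparsity we evaluate $\psi$ and $M$ (Theorems \ref{th:psi} and \ref{th:N}). This gives
\[
b_*^2\sim\frac{\psi}{n}\,\min\big\{\sigma^2+V,\ \sigma^2e^{2ss_0\Delta/n}\big\}.
\]
The factor $\psi$ can be polynomially smaller than the factor $s_0\Delta$ required in \cite{ZLLY}.
\item A screening procedure that does not use $s,s_0,\sigma$ or $V$ attains the threshold in polynomial time when $n\le2ss_0\Delta/\log(1+V/\sigma^2)$. Given a consistent pilot estimator, it also does so when $n\gg ss_0\Delta$ (Theorem \ref{th:adapt}).
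\item When $n=o(ss_0)$, we obtain the exact threshold for arbitrarily small noise, including $\sigma=0$ (Theorem \ref{th:under}).
\end{itemize}

\subsection{Organization}
Section 2 establishes and evaluates the threshold. Section 3 presents the adaptive procedure. Section 4 treats samples smaller than the number of nonzero coefficients, and Section 5 concludes. Appendix A proves the theorems, using the lemmas of Appendix B.

\subsection{Notations}
All parameters, including $\cC$, may vary along a sequence of problems. We write $a\sim a'$ if $a/a'\to1$. Put $\alpha=s/m$ and $L=\log(m/s)$. The set of unit vectors in $\cC$ is $\U$, the letter $z$ denotes a standard Gaussian variable or vector, and $\Phi=1-\bar\Phi$ is the normal distribution function. A test is a measurable function with values in $[0,1]$. A test $\varphi$ on $\R^d$ has level $\E\varphi(z)$ and power $\E\varphi(\vartheta+z)$ at $\vartheta$. The energy of $\vartheta$ is $\|\vartheta\|^2$, where $\|\cdot\|=\|\cdot\|_2$. Throughout, $\epsilon\in(0,1)$ is fixed.

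\section{Analysis of the minimax threshold}

\subsection{Detection energy and residual degrees of freedom}

\begin{definition}
The detection energy $\psi$ is the infimum of those $E>0$ for which some test on $\R^d$ has level at most $\alpha$ and power at least $1/2$ at $\sqrt E\,u$ for every $u\in\U$. For $\sigma>0$, put
\[
M=\sigma^{-2}\inf_{\hat\mu}\sup_{\beta\in\Theta}\E\|\hat\mu(X,y)-X\beta\|^2,\qquad N=n-M,\qquad b_*^2=\frac{\sigma^2\psi}{N}.
\]
\end{definition}

For a linear model of dimension $k\le n$ one would have $N=n-k$, so we regard $N$ as the residual degrees of freedom of $\Theta$. The estimator $Vy/(\sigma^2+V)$ shows that
\begin{equation}\label{eq:Nlow}
\frac{n\sigma^2}{\sigma^2+V}\le N\le n .
\end{equation}
By the Neyman--Pearson lemma, $\psi\to\infty$ when $\alpha\to0$.

\begin{assumption}\label{as}
$s\to\infty$, $m/s\to\infty$, $V\asymp\sigma^2>0$, and $sb^2=O(V)$.
\end{assumption}

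The last condition excludes a trivial case. If $sb^2/V\to\infty$, only $o(s)$ groups can have norm $b$, and the empty selector succeeds.

\subsection{Upper bound for the selection risk}

\begin{theorem}\label{th:up}
Under Assumption \ref{as}, if $b\ge(1+\epsilon)b_*$, then $\mathcal R(b)\to0$.
\end{theorem}

The proof rests on a conditioning identity. Let $Z\in\R^{n\times d}$ be standard Gaussian and let $\zeta=Z\theta+e$, where $e\sim\cN(0,(v-\|\theta\|^2)I)$ is independent of $Z$. Let the unit vector $\hat r$ be a function of $\zeta$ and of variables independent of $(Z,e)$. Conditionally on $\zeta$ and those variables,
\begin{equation}\label{eq:cond}
Z^\top\hat r\sim\cN\Big(\frac{\langle\zeta,\hat r\rangle}{v}\,\theta,\ I-\frac{\theta\theta^\top}{v}\Big).
\end{equation}
So a residual computed without a group turns that group into a white noise observation, with an exactly standard null distribution. We show that the best residual supplies energy $N\|\theta\|^2/\sigma^2$.

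\subsection{Minimax lower bound}

\begin{theorem}\label{th:low}
Under Assumption \ref{as}, if $b\le(1-\epsilon)b_*$, then $\liminf\mathcal R(b)>0$.
\end{theorem}

Here one must rule out every other use of the data. Under a least favourable prior for prediction, the conditional law of the design of a weak group is a Gaussian shift up to a divergence $o(\psi)$. This does not yet suffice, because locating the group takes only $L$ nats and $L$ may be much smaller than $\psi$. Lemma \ref{lem:compare} closes the gap. It shows that, for testing in an unknown direction, an arbitrary perturbation of log-density at most $k$ is no more useful than a shift of energy $98k$.

\begin{remark}
The set $\cC$ is arbitrary, so the theorems cover, for example, low-rank or tree-sparse groups. They also cover a known covariance $\Sigma$ inside each group: replace $\cC$ by $\Sigma^{1/2}\cC$ and measure a group by $\|\Sigma^{1/2}\beta_{G_j}\|$. When $M=o(n)$, Theorem \ref{th:low} remains true if all active groups are required to have norm $b$, since one can take $\gamma=0$ in its proof.
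\end{remark}

\subsection{The threshold under double sparsity}
Table \ref{tab} lists four regimes. Up to subsequences, they cover everything outside the window $s_0\asymp\sqrt{dL}$.

\begin{table}[htb]
\centering
\caption{The detection energy of $\cC_{s_0}$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cll}
\toprule
Regime & Range & $\bar\psi$\\
\midrule
R1 & $s_0\gg\sqrt{dL}$ & $2\sqrt{dL}$\\
R2 & $d^{1/4}L^{3/4}\le s_0\ll\sqrt{dL}$ & $s_0\log(dL/s_0^2)$\\
R3 & $L\ll s_0\le d^{1/4}L^{3/4}$ & $2s_0\big(\sqrt{\log(d/L)}-\sqrt{\log(s_0/L)}\big)^2$\\
R4 & $s_0=O(L)$ and $s_0\ll\sqrt{dL}$ & $2s_0\log(d/s_0)+2L$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{th:psi}
Let $\cC=\cC_{s_0}$ and $L\to\infty$. In each of R1--R4, $\psi\sim\bar\psi$.
\end{theorem}

The boundary has the shape found in \cite{Ing,DJ,CW} for signals of a common amplitude. We include a proof because our alternatives have arbitrary amplitudes.

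\begin{theorem}\label{th:N}
Let $\cC=\cC_{s_0}$, $n\to\infty$, $\Delta\to\infty$ and $V\asymp\sigma^2$. Then
\[
\frac{n\sigma^2}{N}\sim\min\big\{\sigma^2+V,\ \sigma^2e^{2ss_0\Delta/n}\big\}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Under Assumption \ref{as} and the conditions of Theorems \ref{th:psi} and \ref{th:N}, the threshold for group selection satisfies
\[
b_*^2\sim\frac{\bar\psi}{n}\min\big\{\sigma^2+V,\ \sigma^2e^{2ss_0\Delta/n}\big\}.
\]
\end{corollary}

The two branches meet at
\[
n_{\rm est}=\frac{2ss_0\Delta}{\log(1+V/\sigma^2)},
\]
the analogue of the all-or-nothing threshold of \cite{RXZ}. Below $n_{\rm est}$, fitting the other groups is of no help in the worst case. Above it, the effective noise variance decreases continuously to $\sigma^2$.

In R4 we have $\bar\psi\sim2s_0\Delta$, so the group condition of \cite{ZLLY} has the right order there. In R1 it is too large by the unbounded factor $s_0\Delta/\sqrt{dL}$. No condition on single coefficients is needed in any regime.

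\section{An adaptive procedure}
The selector behind Theorem \ref{th:up} is not explicit. We now give one that is. For $w\in\R^d$ and $x\ge0$, put $T_t(w)=\sum_i(|w_i|-t)_+^2$ and consider the inequalities
\begin{align}
\|w\|^2&\ge d+2\sqrt{dx}+2x,\label{t1}\\
T_t(w)&\ge \E T_t(z)+4\sqrt{de^{-t^2/2}x}+2x,\qquad t=1,\dots,\lceil\sqrt{2\log d}\,\rceil,\label{t2}\\
\max_{|S|=k}\|w_S\|&\ge\sqrt k+\sqrt{2x+2k\log(e^2d/k)}\quad\text{for some }k\in[d].\label{t3}
\end{align}
The score $x(w)$ is the largest $x$ for which at least one of them holds, and is zero if there is none. Algorithm \ref{alg} combines the scores by a step-up rule of the type used in \cite{BY}.

\begin{algorithm}[htb]
\caption{Residual group screening}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X$, $y$, the groups, and a pilot $\tilde\beta$ independent of $(X,y)$, possibly $\tilde\beta=0$.
\FOR{$j=1,\dots,m$}
\STATE $r_j=y-X\tilde\beta+X_{G_j}\tilde\beta_{G_j}$ and $w_j=X_{G_j}^\top r_j/\|r_j\|$, with $w_j=0$ if $r_j=0$.
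\ENDFOR
\STATE Put $\lambda_k=\log(m/k)+3\log\log p$ and $\lambda_0=\infty$.
\STATE Let $\hat k$ be the largest $k$ such that $x(w_j)\ge\lambda_k$ for at least $k$ groups.
\ENSURE $\hat G=\{j:x(w_j)\ge\lambda_{\hat k}\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:adapt}
Let $\cC=\cC_{s_0}$, $s\to\infty$ and $\log\log p=o(L)$, and assume one of R1--R4. Let $\sigma\ge0$ and $V\le\infty$ be arbitrary, and put
\[
v_j=\sigma^2+\|\beta_{G_j}\|^2+\sum_{l\ne j}\|\beta_{G_l}-\tilde\beta_{G_l}\|^2 .
\]
Uniformly in $\beta\in\Theta$ and $\tilde\beta$, Algorithm \ref{alg} selects $o_P(s)$ null groups and omits $o_P(s)$ of the active groups that satisfy
\begin{equation}\label{eq:strong}
\|\beta_{G_j}\|^2\ge(1+\epsilon)\,v_j\bar\psi/n .
\end{equation}
\end{theorem}

With $\tilde\beta=0$ we have $v_j\le\sigma^2+V$. The algorithm then has no tuning parameter and attains the threshold of Corollary \ref{cor} for all $n\le n_{\rm est}$. If $n\gg ss_0\Delta$, then DSIHT run on a vanishing fraction of the sample provides a pilot with error $o_P(\sigma)$ \cite{ZLLY}. In that case \eqref{eq:strong} reduces to the optimal threshold $\sigma^2\bar\psi/n$.

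\section{Selection with fewer observations than nonzero coefficients}
When $n=o(ss_0)$, the response sees a vanishing fraction of the directions of $\beta$, even if the support is known and there is no noise. The active groups can still be found.

\begin{theorem}\label{th:under}
Let $\cC=\cC_{s_0}$, $s\to\infty$, $m/s\to\infty$, $s_0\gg\sqrt{dL}$, $0\le\sigma^2=O(V)$ and $sb^2=O(V)$. Put
\[
n_*=\frac{2(\sigma^2+V)}{b^2}\sqrt{d\log(m/s)} .
\]
If $n\ge(1+\epsilon)n_*$, then $\mathcal R(b)\to0$, and this is achieved by thresholding $\|X_{G_j}^\top y\|/\|y\|$. If $n\le(1-\epsilon)n_*$ and $n=o(ss_0)$, then $\liminf\mathcal R(b)>0$.
\end{theorem}

For $\sigma=0$ and $V=sb^2$, the critical sample size is $n_*=2s\sqrt{d\log(m/s)}=o(ss_0)$. Exhaustive search therefore cannot improve on marginal screening, even in the constant. For example, let $m=d$, $s=d^{1/2}$ and $s_0=d^{0.9}$. Then $n_*=d\sqrt{2\log d}$, while $\beta$ has $d^{1.4}$ nonzero entries.

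\begin{remark}
The selector in Theorem \ref{th:under} does not use sparsity inside the groups. Hence the theorem also holds for the larger class of \cite{ZLLY}, where $s_0$ bounds only the average sparsity of the active groups. If $\log s=o(s_0)$ and $V\ge(1+\epsilon)sb^2$, then with high probability the prior in the proof gives every active group norm at least $b$. In that case the lower bound also holds under a group-wise beta-min condition.
\end{remark}

\section{Conclusion}
We have shown that the threshold for group selection is the detection energy of one group divided by the residual degrees of freedom of the model, times the noise variance. Under double sparsity this gives explicit constants, and it shows that selection can take polynomially fewer observations than estimation.

The theory assumes Gaussian covariates that are independent across groups, and dependent groups would need new ideas. We do not know whether the exact constant can be reached in polynomial time when $n_{\rm est}<n=O(ss_0\Delta)$. In that range Algorithm \ref{alg} with $\tilde\beta=0$ loses at most the factor $1+V/\sigma^2$. In the window $s_0\asymp\sqrt{dL}$, Theorems \ref{th:up} and \ref{th:low} apply, but we have not evaluated $\psi$.

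\appendix
\section*{Appendix}
We take $\sigma=1$, except in the proofs of Theorems \ref{th:adapt} and \ref{th:under}. Let $P_\rho f(w)=\E f(\rho w+\sqrt{1-\rho^2}z)$. Norms of functions refer to the standard Gaussian measure.

Let $F\in\R^n$ be a square integrable random vector, $W$ side information, and $\xi$ an independent standard Gaussian vector. We write $h_t(F|W)$ for the conditional differential entropy of $F+\sqrt t\,\xi$ given $W$, and $\cJ_t(F|W)$ for the expected trace of its conditional Fisher information. We use the following standard results.
\begin{itemize}
\item[(T1)] If $1<q_1\le q_2$ and $\rho^2\le\frac{q_1-1}{q_2-1}$, then $\|P_\rho f\|_{q_2}\le\|f\|_{q_1}$ \cite{Nel}. Hence $\E f(g)f'(g')\le\|f\|_{1+|c|}\|f'\|_{1+|c|}$ for standard Gaussian vectors with cross-covariance $cI$. If $f\ge0$, $q_2\le q_1<1$ and $\rho^2\le\frac{1-q_1}{1-q_2}$, then $\|P_\rho f\|_{q_2}\ge\|f\|_{q_1}$ \cite{Bor}.
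\item[(T2)] For $q>1$, $\|\sup_{0<\rho\le1}|P_\rho f|\,\|_q\le C_q\|f\|_q$, where $C_q$ depends only on $q$ \cite{Ste}.
\item[(T3)] $\partial_th_t=\cJ_t/2$, the function $\cJ_t$ is nonincreasing, $\cJ_t=t^{-1}\E\|\E[\xi\mid W,F+\sqrt t\xi]\|^2\le n/t$, and $\cJ_t\ge2\pi en\,e^{-2h_t/n}$ \cite{Stam}.
\item[(T4)] For $t\ge1$, $|h_t(F|W)-h_t(F'|W)|\le(n\,\E\|F-F'\|^2)^{1/2}$. This is the HWI inequality for Lebesgue measure \cite{OV}, combined with $\cJ_t\le n$; compare \cite{PW}.
\item[(T5)] The minimax theorem \cite{LeC}. In a dominated model, the best worst-case power among tests of a given level is the infimum, over finitely supported priors, of the best average power. The minimax prediction risk over a compact set is the supremum of the Bayes risks.
\end{itemize}

\section*{Appendix A: Proofs of main results}

\subsection*{Proof of Theorem \ref{th:up}}
Fix $j$. Let $Z=X_{G_j}$ and $\theta=\beta_{G_j}$, and let $W$ and $\gamma$ be the remaining columns and coefficients. Since $\psi/n\le b^2\to0$, we have $n\to\infty$. By Lemma \ref{lem:amp}(i), there are $\kappa>0$ and a test $\varphi^*$ of level at most $\alpha^{1+\kappa}$ whose power is $1-o(1)$ uniformly on $\{\vartheta\in\cC:\|\vartheta\|^2\ge(1+\epsilon)\psi\}$.

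At most $V\sqrt s=o(s)$ groups have squared norm above $s^{-1/2}$. It therefore suffices to select $j$ with probability $o(\alpha)$ when $\theta=0$, and with probability $1-o(1)$ when $b^2\le\|\theta\|^2\le s^{-1/2}$. When $\|\theta\|\to0$ and $v\ge1$, replacing the covariance in \eqref{eq:cond} by $I$ changes the law by $o(1)$ in total variation. Put $A=4(1+V)$.

\subsubsection*{Step 1 (Strong groups).}
Use the test $\varphi^*(Z^\top y/\|y\|)$, which has level $o(\alpha)$. Apply \eqref{eq:cond} with $\zeta=y$ and $v=1+\|\beta\|^2$. If $\|\theta\|^2\ge Ab^2$, the conditional mean has energy $(1+o_P(1))n\|\theta\|^2/v\ge(4-o_P(1))\psi$. So the power tends to one.

\subsubsection*{Step 2 (Constant power near the threshold).}
Fix $\delta>0$ with $(1-\delta)^3(1+\epsilon)\ge1$. Let $\eta\le\delta$ be a small constant and put $\eta'=\eta(1+V)$. Consider the enlarged alternative
\[
\beta\in\Theta,\qquad(1-\eta)b^2\le\|\theta\|^2\le Ab^2,\qquad\text{noise variance }t\in[1,1+\eta'].
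\]
We claim that some test $\varphi(X,y)$ has power at least a constant $c>0$ on this set, and level at most $\alpha^{1+\kappa}$ whenever $\theta=0$ and $t\ge1$. By (T5), it is enough to obtain average power $c$ for each finitely supported prior on $(\beta,t)$.

Write $y=F+\xi$, where $F$ includes the excess noise. Eventually $\E\|F-W\gamma\|^2\le2\eta'n$. Let $r=\E[\xi\mid W,y]$ and $\hat r=r/\|r\|$, with $\hat r$ a fixed unit vector if $r=0$. Jensen's inequality, (T3) and Lemma \ref{lem:fisher} give
\[
\E\langle\xi,\hat r\rangle^2\ge\E\|r\|^2=\cJ_1(F|W)\ge N-4(2\eta')^{1/4}n .
\]
Put $\zeta=y-W\gamma$, $v=t+\|\theta\|^2\le1+2\eta'$ and $a=\langle\zeta,\hat r\rangle/v$. We have $\E\|\zeta-\xi\|^2\le2\eta'n$, and $n\le(1+V)N$ by \eqref{eq:Nlow}. Hence $\E a^2\ge(1-\delta)N$ if $\eta$ is small enough.

Also $\E a^4\le3n^2$. By the Paley--Zygmund inequality, the event $a^2\ge(1-\delta)^2N$ has probability bounded below, uniformly in the prior. On this event $\|a\theta\|^2\ge(1+\epsilon)\psi$. By \eqref{eq:cond}, the test $\varphi^*(Z^\top\hat r)$ has the required level and average power.

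\subsubsection*{Step 3 (Power tending to one).}
Add independent $\cN(0,\eta)$ noise to every entry of $(X,y)$, and divide the new design by $\sqrt{1+\eta}$. The result $(X',y')$ follows the linear model with coefficient vector $\beta/\sqrt{1+\eta}$ and noise variance
\[
1+\eta+\frac{\eta\|\beta\|^2}{1+\eta}\le1+\eta' .
\]
Let $\bar\varphi=\E[\varphi(X',y')\mid X,y]$, and reject when $\bar\varphi>\alpha^{\kappa/2}$. If $\theta=0$, Markov's inequality bounds the rejection probability by $\alpha^{1+\kappa/2}$.

If $b^2\le\|\theta\|^2\le Ab^2$, then $\E\bar\varphi\ge c$. The vector $(X,y)$ is Gaussian with covariance at most $(2+V)I$, so Lemma \ref{lem:smooth} shows that the rejection probability tends to one. We select $j$ when this test or the test of Step 1 rejects. \qed

\subsection*{Proof of Theorem \ref{th:low}}
\subsubsection*{Step 1 (Making room for weak groups).}
Fix a small $\eta>0$. Put $m'=\lceil(1-\eta)m\rceil$ and $s'=\lceil(1-\eta)s\rceil$. Let $\Theta'\subseteq\Theta$ consist of the vectors supported on at most $s'$ of the first $m'$ groups, with energy at most $(1-\eta)V$. Let $N'$ be its residual degrees of freedom.

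Take any prior on $\Theta$ and average it over permutations of the groups. This does not decrease its Bayes risk. Given $\beta$, delete the groups beyond $m'$, keep the $s'$ largest remaining groups, and multiply by $\sqrt{1-\eta}$. The result $\beta'$ lies in $\Theta'$ and satisfies $\E\|\beta-\beta'\|^2\le3\eta V$. Lemma \ref{lem:fisher}, applied to $\Theta'$ with $F=X\beta$, gives
\[
N\ge N'-4(3\eta V)^{1/4}n .
\]

Let $W$ consist of the columns of the first $m'$ groups. By Lemma \ref{lem:fisher} we can choose a prior for $\gamma\in\Theta'$ such that
\[
\frac{N'}{1+b^2}\le\cJ_{1+b^2}(W\gamma|W)\le\cJ_1(W\gamma|W)\le(1+b^2)N' .
\]
Recall that $b\to0$ and $n\le(1+V)N$. For small $\eta$ we obtain $b^2\cJ_1(W\gamma|W)\le(1-\epsilon)\psi$ eventually. So $F=W\gamma$ satisfies the conditions of Lemma \ref{lem:locate}.

\subsubsection*{Step 2 (Reduction to locating one group).}
Choose a constant $\eta_1\in(0,\eta]$ with $\eta_1sb^2\le\eta V$, and put $s_1=\lfloor\eta_1s\rfloor$. From the last $m-m'$ groups form $s_1$ disjoint blocks of $B\asymp m/s$ groups each. Independently in each block, choose one group uniformly and give it the coefficient $bu$, where $u$ is drawn from the prior of Lemma \ref{lem:locate}. Together with $\gamma$, this defines a prior on $\Theta$.

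Suppose that $\mathcal R(b)\to0$ along a subsequence. Then in some block the active group is identified with probability tending to one. The designs and coefficients of the other blocks can be generated as external randomization. This contradicts Lemma \ref{lem:locate}. \qed

\subsection*{Proof of Theorem \ref{th:psi}}
Lemma \ref{lem:tests} with $x=L$ gives $\psi\le(1+o(1))\bar\psi$.

Suppose that $\psi\le(1-\epsilon)^2\bar\psi$ along a subsequence. By Lemma \ref{lem:amp}(i), some test has level at most $e^{-(1+\kappa)L}$ and power $1-o(1)$ at all $\vartheta\in\cC_{s_0}$ of energy $(1-\epsilon)\bar\psi$. By data processing, every mixture of these alternatives has divergence at least $(1+\kappa-o(1))L$ from $\cN(0,I)$. We construct a mixture whose divergence $K$ is at most $(1+o(1))L$.

Put $\mu^2=\bar\psi/s_0$, $\mu_\epsilon^2=(1-\epsilon)\mu^2$ and $D=\lfloor d/s_0\rfloor\ge d/(2s_0)$. In each of $s_0$ disjoint blocks of $D$ coordinates, place one spike of size $\mu_\epsilon$ at a uniform position.

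In R1, first decrease $s_0$ so that $\sqrt{dL}\ll s_0\ll d$, and give the spikes random signs. Then $\mu\to0$. The likelihood ratio of a block is $\Lambda=D^{-1}\sum_ie^{-\mu_\epsilon^2/2}\cosh(\mu_\epsilon z_i)\ge e^{-\mu^2/2}$. Taylor's formula for $x\log x$ gives
\[
K\le\frac{s_0}2e^{\mu^2/2}\operatorname{Var}\Lambda\le\frac{s_0e^{\mu^2/2}(\cosh\mu^2-1)}{2D}\sim\frac{s_0^2\mu^4}{4d}=L .
\]

In R2--R4 use positive spikes. Now $\mu\to\infty$, and Jensen's inequality over the coordinates without a spike gives
\begin{equation}\label{eq:KL}
K\le s_0\,\E\log\big(1+D^{-1}e^{\mu_\epsilon z+\mu_\epsilon^2/2}\big).
\end{equation}
In R2 and R3, take $t_0$ from \eqref{eq:t0} and put $\lambda=(t_0-\mu)/\mu\in(0,1]$. Substitution shows that $s_0(s_0/d)^\lambda e^{\lambda(\lambda+1)\mu^2/2}=L$ in both regimes. Since $\log(1+x)\le x^\lambda/\lambda$ and $t_0-\mu\to\infty$,
\[
K\le\frac{2L}\lambda e^{-\epsilon t_0(t_0-\mu)/2}\le2L\mu e^{-\epsilon\mu/2}=o(L).
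\]
In R4 we have $\mu_\epsilon^2/2-\log D\le L/s_0+\log2-\epsilon\mu^2/2$. Hence \eqref{eq:KL} gives
\[
K\le L+s_0\E\log\big(1+2e^{\mu_\epsilon z-\epsilon\mu^2/2}\big)=L+o(s_0)=(1+o(1))L .
\]
In every regime we have a contradiction. \qed

\subsection*{Proof of Theorem \ref{th:N}}
Put $k=ss_0$.

\subsubsection*{Step 1 (Lower bound on $N$).}
If $k\Delta/n\ge\log(1+V)$, use \eqref{eq:Nlow}. Otherwise $k=o(n)$. There are at most $e^{k\Delta}$ maximal supports. Given the support and $X$, the vector $X\beta$ lies in a known space of dimension at most $k$. So for every prior, the mutual information satisfies
\[
I(\beta;y\mid X)\le k\Delta+\frac k2\log(1+nV/k)=k\Delta+o(n).
\]
The last inequality of (T3) gives $\cJ_1(X\beta|X)\ge ne^{-2k\Delta/n-o(1)}$. By Lemma \ref{lem:fisher}, the same bound holds for $N$.

\subsubsection*{Step 2 (Upper bound on $N$).}
As in \cite{RXZ}, we use a flat prior under which $y$ is nearly independent of $X$. Put
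\[
\Delta'=\log\lfloor d/s_0\rfloor+\frac{\log\lfloor m/s\rfloor}{s_0}\sim\Delta,\qquad
v=\min\{V,e^{2k\Delta'/n}-1\},\qquad k'=\Big\lceil\frac{n\log(1+v)}{2\Delta'}\Big\rceil .
\]
Then $k'\le k$ and $k'=o(n)$. Choose one group uniformly from each of $s$ disjoint blocks of $\lfloor m/s\rfloor$ groups. In each chosen group, choose one coordinate uniformly from each of $s_0$ disjoint blocks of size $\lfloor d/s_0\rfloor$. Let $S$ consist of the first $k'$ chosen coordinates, and let $\beta$ equal $\sqrt{v/k'}$ on $S$. An independent copy $S'$ satisfies $P(A\subseteq S')\le e^{-\Delta'|A|}$ for each $A\subseteq S$.

Let $\phi_t$ be the density of $\cN(0,tI_n)$, and put $x_A=|A|/k'$. Split the density $p(y|X)$ according to $A=S\cap S'$, and apply Jensen's inequality to the columns outside $S$. This gives
\[
\E\log\frac{p(y|X)}{\phi_{1+v}(y)}
\le\E\log\sum_{A\subseteq S}e^{-\Delta'k'x_A}\,\frac{\phi_{1+v-vx_A}(y-X_A\beta_A)}{\phi_{1+v}(y)} .
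\]
By convexity, $\frac n2\log\frac{1+v}{1+v-vx}\le\frac{nx}2\log(1+v)\le\Delta'k'x$ for $x\in[0,1]$. Each $Q_A=\|y-X_A\beta_A\|^2/(1+v-vx_A)$ is $\chi_n^2$, and its lower tail is sub-Gaussian with variance factor $2n$. So the right side is at most
\[
k'\log2+\tfrac12\E\max_A(n-Q_A)\le k'+\sqrt{nk'}=o(n).
\]
Thus $h_1(X\beta|X)\ge\frac n2\log(2\pi e(1+v))-o(n)$. For fixed $\delta>0$ we also have $h_{1+\delta}\le\frac n2\log(2\pi e(1+v+\delta))$. By Lemma \ref{lem:fisher} and (T3),
\[
\frac N{1+\delta}\le\cJ_{1+\delta}\le\frac2\delta(h_{1+\delta}-h_1)\le\frac n{1+v}+o(n).
\]
Let $\delta\to0$ and use $\Delta'\sim\Delta$. \qed

\subsection*{Proof of Theorem \ref{th:adapt}}
Condition on $\tilde\beta$. For a null group, $X_{G_j}$ is independent of $r_j$. Lemma \ref{lem:tests}(i) therefore gives
\[
P(x(w_j)\ge\lambda_k)\le(3+\sqrt{2\log d})e^{-\lambda_k}\le\frac{Ck}{m\log^2p},\qquad 1\le k\le2m .
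\]
Suppose that $\hat k>2s$ and $2^{i-1}<\hat k\le2^i$. Then at least $2^{i-2}$ null groups have score at least $\lambda_{2^i}$. Markov's inequality and a union bound over $i$ give $P(\hat k>2s)=O(1/\log p)$. If $\hat k\le2s$, each selected null group has score at least $\lambda_{2s}$, and the expected number of such groups is $o(s)$.

Now fix $\delta\in(0,1)$ and put $k_0=\lceil\delta s\rceil$, so that $\lambda_{k_0}\sim L$. Let group $j$ satisfy \eqref{eq:strong}. This forces $n\ge\bar\psi\to\infty$. By \eqref{eq:cond} with $\zeta=r_j$, the conditional mean of $w_j$ has energy distributed as $\chi_n^2\|\beta_{G_j}\|^2/v_j$. This is at least $(1+\epsilon/2)\bar\psi$ with probability tending to one.

By Lemma \ref{lem:tests}(ii), all but $o_P(s)$ of these groups have score at least $\lambda_{k_0}$. If at least $k_0$ of them do, then $\hat k\ge k_0$ and all of those are selected. In either case at most $k_0+o_P(s)$ groups are omitted. Let $\delta\to0$. \qed

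\subsection*{Proof of Theorem \ref{th:under}}
For the upper bound, select $j$ when $X_{G_j}^\top y/\|y\|$ satisfies \eqref{t1} with $x=L+\sqrt L$, and select nothing if $y=0$. The expected number of null groups selected is at most $me^{-x}=o(s)$. By \eqref{eq:cond} and Lemma \ref{lem:tests}(ii), each group of norm at least $b$ is selected with probability $1-o(1)$.

For the lower bound, use the prior from the proof of Theorem \ref{th:low} with a different $\gamma$. Let $\gamma$ have independent $\cN(0,(1-2\eta)V/k')$ entries on a fixed set of $k'=s's_0$ coordinates, with $s_0$ of them in each of $s'$ groups. Let $W$ be the corresponding columns.

With probability tending to one, $\beta\in\Theta$. Since $n=o(k')$, we also have $WW^\top/k'\succeq(1-\eta)I$ with probability tending to one. Given such a $W$, the vector $W\gamma+\sigma\xi$ is the sum of $\cN(0,\tau^2I)$ noise, where $\tau^2=\sigma^2+(1-3\eta)V$, and an independent Gaussian vector. That vector and $W$ can be generated as external randomization.

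If $\mathcal R(b)\to0$ along a subsequence, we can therefore locate the active group of some block from $bZ_Ju+\tau\xi$ with probability tending to one. Divide by $\tau$. Then $F=0$, $\cJ_t=n/t$ and $b/\tau\to0$. For small $\eta$, Theorem \ref{th:psi} gives $nb^2/\tau^2\le(1-\epsilon/2)\psi$. This contradicts Lemma \ref{lem:locate}. \qed

\section*{Appendix B: Auxiliary lemmas}
The first two lemmas improve a test by smoothing it. This device is used for strong converses in \cite{LHV}.

\begin{lemma}\label{lem:smooth}
Let $Y$ be a Gaussian vector with covariance at most $CtI$, and let $\varphi$ be a test. Put $\bar\varphi(x)=\E\varphi(x+\sqrt t\,z)$. If $\E\bar\varphi(Y)\ge c>0$, then $P(\bar\varphi(Y)\le\delta)\to0$ as $\delta\to0$, at a rate depending only on $c$ and $C$.
\end{lemma}
\begin{proof}
We may assume $0<\bar\varphi<1$. By the Neyman--Pearson lemma, $\Phi^{-1}\circ\bar\varphi$ is $t^{-1/2}$-Lipschitz. So $\Phi^{-1}(\bar\varphi(Y))$ has variance at most $C$. It is at least $\Phi^{-1}(c/2)$ with probability at least $c/2$, so its mean is bounded below. Chebyshev's inequality finishes the proof.
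\end{proof}

\begin{lemma}\label{lem:amp}
Let $\alpha\to0$.
\begin{itemize}
\item[(i)] Fix $\rho,c\in(0,1)$. There is $\kappa>0$, depending only on $\rho$, with the following property. For each test $\varphi$ of level $O(\alpha)$ there is a test $\varphi^*$ of level eventually at most $\alpha^{1+\kappa}$. Whenever $\varphi$ has power at least $c$ at $\vartheta$, the test $\varphi^*$ has power $1-o(1)$ at $a\vartheta$, uniformly in $\vartheta$ and $|a|\ge1/\rho$.
\item[(ii)] There are finitely supported priors $\pi$ on $\U$ such that every test of level $O(\alpha)$ has $\pi$-average power $o(1)$ at $\sqrt E\,u$, for all $E\le(1-\epsilon)\psi$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Put $q=1+\rho^{-2}>2$ and $H=\sup_{0<r\le\rho}P_r\varphi$. By (T2) and (T1),
\[
\|H\|_q\le C_q\|P_\rho\varphi\|_q\le C_q\|\varphi\|_2=O(\sqrt\alpha).
\]
Let $\varphi^*$ reject when $\max\{H(w),H(-w)\}>\alpha^{(q-2)/(4q)}$. Its level is $O(\alpha^{1+(q-2)/4})$, so $\kappa=(q-2)/8$ works. If $w=a\vartheta+z$ with $a\ge1/\rho$, then $P_{1/a}\varphi(w)$ has mean at least $c$. Apply Lemma \ref{lem:smooth} with $Y=w/a$ and $t=1-a^{-2}$. Negative $a$ is handled by $H(-w)$.

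(ii) Fix $C$ and $c$. Suppose that a test of level at most $C\alpha$ has power at least $c$ on all of $\sqrt{(1-\epsilon)\psi}\,\U$. For small $\alpha$, part (i) with $\rho^2=1-\epsilon/2$ then contradicts the definition of $\psi$. Let $C\to\infty$ and $c\to0$ slowly, and apply (T5). Smaller energies are covered because the map $w\mapsto rw+\sqrt{1-r^2}z$ reduces the energy and preserves the null law.
\end{proof}

\begin{lemma}\label{lem:fisher}
Let $\mathcal B\subset\R^p$ be compact, with $t\mathcal B\subseteq\mathcal B$ for $t\in[0,1]$. Let $N(\mathcal B)$ be its residual degrees of freedom. Then $N(\mathcal B)=\inf\cJ_1(X\beta|X)$, where the infimum is over priors on $\mathcal B$.

Fix such a prior. Let $W$ be a set of columns of $X$ that includes all those on which $\beta$ can be nonzero. Then $\cJ_t(X\beta|W)\ge N(\mathcal B)/t$ for $t\ge1$. Moreover, if $\E\|F-X\beta\|^2\le\eta n$, then
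\[
\cJ_1(F|W)\ge N(\mathcal B)-4\eta^{1/4}n .
\]
\end{lemma}
\begin{proof}
The Bayes risk equals $\E\|\xi-\E[\xi\mid X,y]\|^2=n-\cJ_1(X\beta|X)$, which is Brown's identity \cite{Bro}. With (T5), this proves the first claim.

The columns outside $W$ are independent of $(W,X\beta)$. So $\cJ_t(X\beta|W)=t^{-1}\cJ_1(X\beta/\sqrt t\,|X)\ge N(\mathcal B)/t$. Finally, for $\delta>0$, (T3) and (T4) give
\[
\cJ_1(F|W)\ge\frac2\delta\big(h_{1+\delta}(F|W)-h_1(F|W)\big)
\ge\cJ_{1+\delta}(X\beta|W)-\frac{4\sqrt\eta\,n}\delta
\ge N(\mathcal B)-\delta n-\frac{4\sqrt\eta\,n}\delta .
\]
Take $\delta=2\eta^{1/4}$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $Z\in\R^{n\times d}$ be standard Gaussian, and let $\varphi$ be a test with $\E\varphi(Z)\le\alpha_0$. Let $\U'$ be a finite set of unit vectors and let $k\ge1$. Suppose that for each $u\in\U'$ there is a function $f_u:\R^n\to[0,e^k]$ with
\[
\E f_u(z)\le1\qquad\text{and}\qquad\E\varphi(Z)f_u(Zu)\ge1/2 .
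\]
Then some test on $\R^d$ has level at most $C\alpha_0$ and power at least $1/2$ at $\sqrt{98k}\,u$ for every $u\in\U'$. The constant $C$ is absolute.
\end{lemma}
\begin{proof}
Put $R=(8\alpha_0)^{-1/2}$. We may assume that $\U'\neq\emptyset$ and $R\ge2e^7$, since otherwise a constant test works. For $c=\langle u,u'\rangle$, (T1) gives
\[
\E f_u(Zu)f_{u'}(Zu')\le e^{2k|c|}\le2\cosh(2kc)=2\E\Lambda_u(z)\Lambda_{u'}(z),
\]
where $\Lambda_u(z)=e^{-k}\cosh(\sqrt{2k}\langle u,z\rangle)$. By the Cauchy--Schwarz inequality, every mixture of the variables $f_u(Zu)$ has second moment at least $1/(4\alpha_0)$. So every mixture of the $\Lambda_u$ has $L^2$ norm at least $R$.

Normalize the mixture of least norm. We obtain an even function $H\ge0$ with $\|H\|_2=1$ and
\[
\E H(\sqrt{2k}\,u+z)=\E H(z)\Lambda_u(z)\ge R\qquad\text{for all }u\in\U' .
\]
Let $A_i=\{H>e^i\}$ for integers $i\ge i_0=\lfloor\log(R/2)\rfloor\ge7$. Then $P(z\in A_i)\le e^{-2i}$, and $H\le R/2+\sum_{i\ge i_0}e^{i+1}1_{A_i}$. Since $\sum_{i\ge0}e^{1-i/4}<13<R/2$, for each $u\in\U'$ there is $i\ge i_0$ with
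\[
P(\sqrt{2k}\,u+z\in A_i)\ge e^{-5i/4}.
\]

Put $H_i=P_{1/7}1_{A_i}$, and reject when $H_i(w)\ge e^{-3i/2}$ for some $i\ge i_0$. By (T1), $\|H_i\|_8\le\|1_{A_i}\|_{8/7}\le e^{-7i/4}$. So the level is at most $\sum_{i\ge i_0}e^{-2i}\le C\alpha_0$.

Now let $w=7\sqrt{2k}\,u+z$, and take the index $i$ attached to $u$. The reverse inequality in (T1), with exponents $9/10$ and $-1$, gives $\E[1/H_i(w)]\le e^{25i/18}$. Hence $P(H_i(w)<e^{-3i/2})\le e^{-i/9}<1/2$.
\end{proof}

\begin{lemma}\label{lem:locate}
Let $\alpha\to0$ and $B\gtrsim1/\alpha$. Suppose that $\cJ_t=\cJ_t(F|W)$ satisfies
\[
b^2\cJ_1\le(1-\epsilon)\psi\qquad\text{and}\qquad\cJ_{1+b^2}\sim\cJ_1 .
\]
Let $\pi$ be the prior of Lemma \ref{lem:amp}(ii), with $\epsilon/4$ in place of $\epsilon$. Let $Z_1,\dots,Z_B\in\R^{n\times d}$ be standard Gaussian, let $J$ be uniform on $[B]$, and let $u\sim\pi$. Assume that these variables, $\xi$ and $(F,W)$ are mutually independent, and put
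\[
y=F+bZ_Ju+\xi .
\]
Then every randomized estimator $\hat J(W,y,Z_1,\dots,Z_B)$ satisfies $\liminf P(\hat J\ne J)>0$.
\end{lemma}
\begin{proof}
Suppose that $P(\hat J=J)\to1$ along a subsequence.

\emph{Step 1 (A test of independence).} The law of $(W,y)$ does not depend on $(J,u)$. Let $Q$ be the law under which $(W,y)$ has this marginal and is independent of all the $Z_j$. Since $\sum_jQ(\hat J=j)\le1$, some $j$ satisfies $Q(\hat J=j)\le2/B$ and $P(\hat J=j\mid J=j)\to1$. Condition on $J=j$, write $Z=Z_j$, and average out the other matrices. This gives a test $\varphi(Z,W,y)$ with $Q$-level $O(\alpha)$ and average power $1-o(1)$.

\emph{Step 2 (The posterior is close to a shift).} Put $g=Zu$. Let $\nu$ be its conditional law given $(W,y,u)$, which does not depend on $u$, and let $\bar g$ be the mean of $\nu$. By (T3),
\[
\E\|\bar g\|^2=b^2\cJ_{1+b^2},\qquad
\E\,\KL(\nu\,\|\,\cN(0,I))=h_{1+b^2}-h_1\le\tfrac12b^2\cJ_1 .
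\]
Therefore
\[
K:=\KL(\nu\,\|\,\cN(\bar g,I))=\KL(\nu\,\|\,\cN(0,I))-\tfrac12\|\bar g\|^2
\]
has expectation $o(\psi)$.

By Markov's inequality, $\|\bar g\|^2\le(1-\epsilon/2)\psi$ with probability at least $\epsilon/2$. Three more applications of Markov's inequality let us fix a value of $(W,y)$ in this event for which $K=o(\psi)$, the conditional level is $O(\alpha)$, and the conditional power is at least $7/8$. From now on, $Z$ is standard Gaussian under the null. Under the alternative,
\[
Z=gu^\top+\tilde Z(I-uu^\top),
\]
where $g\sim\nu$, $u\sim\pi$ and the standard Gaussian matrix $\tilde Z$ are independent.

\emph{Step 3 (Separating the shift from the remainder).} Put $\lambda=\epsilon/4000$, and write $\bar g=\|\bar g\|\hat g$ with $\hat g$ a unit vector. Append an independent standard Gaussian row $z_0^\top$ to $Z$. Rotate the $n+1$ rows so that the first becomes
\[
w=\sqrt\lambda\,z_0+\sqrt{1-\lambda}\,Z^\top\hat g ,
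\]
and call the matrix of the other rows $Z'$. Regard $\varphi$ as a function of $(w,Z')$. Under the null, $w$ and $Z'$ are independent and standard Gaussian.

Under the alternative, given $(u,w)$, the matrix $Z'$ has density $f(Z'u)$ relative to the standard Gaussian law. Here $f$ is the relative conditional density of $Z'u$ given $\langle w,u\rangle$. The mean of $Z'u$ has energy $\lambda\|\bar g\|^2$, so the chain rule for divergence gives $\E\log f(Z'u)\le K+\lambda\|\bar g\|^2/2$. Put
\[
k=8(K+\lambda\|\bar g\|^2+1).
\]
The negative part of $\log f(Z'u)$ has mean at most one. Hence $P(f(Z'u)>e^k)\le1/8$.

Let $\E_0$ denote expectation over a standard Gaussian $Z'$. Let $\U_w$ be the set of $u$ in the support of $\pi$ for which
\[
\E_0\big[\varphi(w,Z')f(Z'u)1\{f(Z'u)\le e^k\}\big]\ge1/2 .
\]
The left side lies in $[0,1]$ and has mean at least $3/4$ under the alternative. So $P(u\in\U_w)\ge1/2$.

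Let $a=\sqrt{1-\lambda}\langle g,\hat g\rangle$, which is independent of $u$. The variational formula for divergence, applied to $x^2/4$, gives $\E(\langle g,\hat g\rangle-\|\bar g\|)^2\le4K+2$. Thus $|a|\le\|\bar g\|+4\sqrt{K+1}$ with probability at least $3/4$. We can therefore fix a value of $a$ that obeys this bound and has $P(u\in\U_w\mid a)\ge1/4$.

Given $(a,u)$, we have $w\sim\cN(au,I-(1-\lambda)uu^\top)$. The density of this law is at most $\lambda^{-1/2}$ times that of $\cN(au,I)$. Consequently
\begin{equation}\label{eq:good}
P(u\in\U_{au+z})\ge\sqrt\lambda/4 .
\end{equation}

\emph{Step 4 (Replacing the remainder by a shift).} By Lemma \ref{lem:compare}, for each $w$ there is a test $\varphi_w$ on $\R^d$ with level at most $2C\,\E_0\varphi(w,Z')$ and power at least $1/2$ on $\sqrt{98k}\,\U_w$. The factor $2$ lets us use a single test for each of the finitely many possible sets $\U_w$, so the choice is measurable.

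The test $(w,w')\mapsto\varphi_w(w')$ has level $O(\alpha)$. By \eqref{eq:good}, it has $\pi$-average power at least $\sqrt\lambda/8$ at the mean $(au,\sqrt{98k}\,u)$. A rotation of the pair $(w,w')$ turns it into one vector of pure noise and one observation of $u$ with energy
\[
a^2+98k\le(1-\epsilon/2)(1+784\lambda)\psi+o(\psi)\le(1-\epsilon/4)\psi .
\]
This contradicts the choice of $\pi$.
\end{proof}

\begin{lemma}\label{lem:tests}
(i) For $w=z$, each of \eqref{t1}, \eqref{t2} with a fixed $t$, and \eqref{t3} holds with probability at most $e^{-x}$.

(ii) Assume one of R1--R4 and $x\sim L\to\infty$. Let $w\sim\cN(\vartheta,I-\lambda uu^\top)$, where $u$ is a unit vector, $\lambda\in[0,1]$, $\vartheta\in\cC_{s_0}$ and $\|\vartheta\|^2\ge(1+\epsilon)\bar\psi$. Then, uniformly with probability tending to one, \eqref{t1} holds in R1, \eqref{t2} holds in R2 and R3 for a value of $t$ determined by $(d,s_0,L)$, and \eqref{t3} holds in R4.
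\end{lemma}
\begin{proof}
(i) The bound for \eqref{t1} is the chi-square inequality of \cite{LM}. A summand of $T_t(z)$ exceeds $r$ with probability at most $e^{-t^2/2-r/2}$, so its $j$th moment is at most $e^{-t^2/2}2^jj!$. Bernstein's inequality \cite[Theorem 2.10]{BLM}, with variance factor $8de^{-t^2/2}$ and scale $2$, gives the bound for \eqref{t2}. Gaussian concentration and a union bound give probability at most $\sum_ke^{-x-k}\le e^{-x}$ for \eqref{t3}.

(ii) For $t\ge0$, the H\"older constant of $\nabla T_t$ with exponent one is $2$, and $\|\nabla T_t\|^2=4T_t$. By Taylor's formula and the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:mom}
\E T_t(w)\ge\E T_t(\vartheta+z)-1,\qquad\operatorname{Var}T_t(w)\le4\E T_t(w).
\end{equation}
In R1 we have $L=o(d)$, and the claim follows from \eqref{eq:mom} with $t=0$ and Chebyshev's inequality. In R4, take $k=s_0=o(\bar\psi)$. The left side of \eqref{t3} is at least $\|\vartheta\|-O_P(1)$, and the right side is $(1+o(1))\sqrt{\bar\psi}$.

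In R2 and R3, put $\mu^2=\bar\psi/s_0$ and
\begin{equation}\label{eq:t0}
t_0=2\mu\ \text{ in R2},\qquad t_0=\sqrt{2\log(d/L)}\ \text{ in R3}.
\end{equation}
In both regimes $t_0\le\min\{2\mu,\sqrt{2\log(d/L)}\}$, $t_0-\mu\to\infty$, and
\[
D_0:=\sqrt{dLe^{-t_0^2/2}}=s_0e^{-(t_0-\mu)^2/2}\ge L .
\]
Take $t=\lceil t_0\rceil$. The right side of \eqref{t2} is then $\E T_t(z)+O(D_0)$, and $\E T_t(z)\le2D_0^2/L$.

Put $\mu_1=\sqrt{1+\epsilon/2}\,\mu$. The entries with $|\vartheta_i|\ge\mu_1$ have total energy at least $\epsilon s_0\mu^2/2$. For each of them,
\[
\E(|\vartheta_i+z|-t)_+^2\ge\frac{\vartheta_i^2}{36\mu^2}\,\bar\Phi(t+1-\mu_1).
\]
Indeed, if $|\vartheta_i|\le2t\le6\mu$, use the event $|\vartheta_i+z|\ge t+1$. Otherwise, Jensen's inequality gives the lower bound $\vartheta_i^2/4$.

By convexity and symmetry, every other entry contributes at least its null mean. The null means of the large entries sum to at most $2s_0e^{-t^2/2}\le2D_0$. Therefore
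\[
\E T_t(w)-\E T_t(z)\ge\frac{\epsilon s_0}{72}\,\bar\Phi(t_0+2-\mu_1)-2D_0-1 .
\]
Eventually $t_0+2-\mu_1\le(1-c_\epsilon)(t_0-\mu)$ for some $c_\epsilon\in(0,1)$. So the right side, divided by $D_0$, tends to infinity. Chebyshev's inequality and \eqref{eq:mom} complete the proof.
\end{proof}

\end{document}
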